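# Optimal Cluster Geometry for Wireless Decentralized Federated Learning under a Backhaul Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clustered decentralized federated learning (DFL) aggregates gradients over the air at cluster heads and joins the heads by a wired backhaul. One budget pays for both heads and cable, and the best way to spend it has been unknown. We solve this design problem, including the leading constant, for large dense planar networks. The key result extends Fejes Tóth's hexagon theorem to point sets with a spanning-tree constraint. For a given number of heads and length of cable, staggered rows are asymptotically optimal among all layouts, simultaneously for every nondecreasing loss of distance. This yields the exact budget–error tradeoff for arbitrary prices, link reach and continuous positive device density, and a construction that attains it. For uniform density, every near-optimal layout has the same local geometry as the optimal rows, and regular hexagonal cells are strictly suboptimal whenever cable has a price. A limit theorem under Rayleigh fading shows that the quantity we optimize is exactly the constant in the learning error.

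## I. Introduction

Decentralized federated learning (DFL) trains a shared model without a central server, and over-the-air (OTA) computation lets many devices deliver a sum of gradients in one transmission [1]. The accuracy of that sum is limited by the weakest link. Zheng, Liu and Zhang [2] therefore restrict OTA aggregation to clusters and connect the cluster heads by reliable links. Their budget charges for every head and every meter of cable. They choose the heads by Gibbs sampling on a surrogate for the aggregation error, with no optimality guarantee. This leaves the question behind their design open: how much accuracy can a given budget buy, and which layout delivers it?

Sharp answers are known in three limiting cases.

- When cable is free, the problem is planar quantization. Fejes Tóth's theorem on sums of moments shows that regular hexagons are optimal [3], [4], and Zador's formula treats nonuniform densities [5].
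- When heads are free, it is the average-distance problem. Mosconi and Tilli showed that parallel lines are asymptotically optimal [6].
- When only the worst-case distance matters and every link has bounded length, Bai et al. proved that a strip pattern of staggered rows is asymptotically optimal [7].

In spatial network design with both costs, one approach places the facilities first and connects them afterwards [8]. To our knowledge, no sharp bound was known for the joint problem.

We solve the joint problem in four steps.

(*a*) The learning error has a Gaussian limit at scale $\sqrt{\log t/t}$, with covariance proportional to the surrogate of [2] (Theorem 1).

(*b*) A finite inequality compares every layout with staggered rows, at every distance scale at once (Theorem 2). This is the main result. It contains Fejes Tóth's theorem, and it gives the covering bound of [7] under a constraint on total length alone.

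(*c*) The optimal error under a budget converges to an explicit value, which a simple construction attains (Theorem 3).

(*d*) Near-optimal layouts consist almost entirely of copies of one isosceles triangle (Theorem 4). This parallels the stability results for regular hexagons in [9], [10].

The proof of Theorem 2 uses the classical side-by-side decomposition of Voronoi cells [3] and Hunter's spanning-tree bound on a union [11]. The new step is a comparison of the covered areas at three radii, which makes these two tools tight simultaneously.

## II. System Model and Preliminaries

There are $N$ devices at distinct interior points $z_i$ of $\Omega_n=[0,n]^2$. Device $i$ holds $D_i$ samples and a loss $f_i:\mathbb R^d\to\mathbb R$. The goal is to minimize $f=\sum_i(D_i/D)f_i$, where $D=\sum_iD_i$.

A *design* consists of heads $P=\{v_1,\dots,v_K\}$ chosen among the devices, a partition into clusters $\mathcal C_k\ni v_k$, and a connected graph $\mathcal H$ of straight links on $P$. As in [2], it is *feasible* if

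$$
KL_N+L_D\operatorname{length}(\mathcal H)\le B,\qquad \text{every link has length at most }\tau. \tag{1}
$$

We take $L_N>0$, $L_D\ge0$ and $0<\tau<\infty$.

### A. Preliminaries on Clustered DFL

Let $p_k=\sum_{i\in\mathcal C_k}D_i/D$. For $i\in\mathcal C_k$ put $w_i=D_i/(p_kD)$, and let $f_{\mathcal C_k}=\sum_{i\in\mathcal C_k}w_if_i$. Starting from a common fixed model, the protocol of [2] repeats two steps.

- **Intra-cluster aggregation:** Head $k$ receives a gradient estimate $\hat g_k^t$ and sets $x_k\leftarrow x_k-\eta_t\hat g_k^t$.
- **Inter-cluster aggregation:** Every $H$ iterations, the heads set $x_k\leftarrow x_k+\sum_{l:\,kl\in\mathcal H}p_l(x_l-x_k)$.

Each head then sends its model to its cluster without error.

### B. Communication Model

The channel from device $i$ to its head is $h_i\sim\mathcal{CN}(0,\alpha_i)$, where $\alpha_i=\alpha_0\|z_i-v_k\|^{-\gamma}$ and $\gamma\ge1$. Channel inversion with power limit $P_0$ leaves noise of variance $\sigma^2/\omega_k^2$ per entry, where

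$$
\omega_k^2=P_0\min_{i\in\mathcal C_k\setminus\{v_k\}}|h_i|^2/w_i^2 .
$$

We hold the gradient normalization fixed and absorb it into $\sigma^2$. A minimum of independent exponential variables is exponential, so

$$
\hat g_k^t=\nabla f_{\mathcal C_k}(x_k^t)+\xi_k^t+\sqrt{c_k/Z_k^t}\,\zeta_k^t,
\qquad c_k=\frac{\sigma^2}{P_0}\sum_{i\in\mathcal C_k\setminus\{v_k\}}\frac{w_i^2}{\alpha_i}. \tag{2}
$$

Here $\xi_k^t$ is the mini-batch error. The variables $Z_k^t\sim\mathrm{Exp}(1)$ and $\zeta_k^t\sim\mathcal N(0,I)$ are independent of each other and of the past.

Put $\nu_i=D_i^2/\sum_jD_j^2$ and $c_0=\sigma^2\sum_jD_j^2/(P_0\alpha_0D^2)$. Then

$$
\sum_kp_k^2c_k=c_0J,\qquad J=\sum_k\sum_{i\in\mathcal C_k}\nu_i\|z_i-v_k\|^\gamma. \tag{3}
$$

Up to a constant, $J$ is the objective of [2]. We allow every device to join its nearest head, which minimizes $J$ for given $P$. Forbidding some associations can only increase $J$, so our lower bounds also hold in that case.

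### C. Challenges in Backhaul Design

- **Infinite noise variance:** Since $\mathbb E[1/Z]=\infty$, the conditional error bound of [2] cannot be averaged over the fading. The objective $J$ was obtained there by substituting $1/\mathbb E Z$ for $\mathbb E[1/Z]$.
- **Nonlocal cable cost:** The hexagon theorem bounds each cell through its area and number of sides. These quantities do not determine the length of a spanning tree.
- **Irregular competitors:** A lower bound must cover branching, curved and unevenly spaced backhauls, as well as mixtures of patterns.

## III. DFL via Staggered Rows of Cluster Heads

### A. Device Clustering

Let $\Lambda(a,b)$ be the lattice generated by $(a,0)$ and $(a/2,b)$. Heads are $a$ apart within a row, and rows are $b$ apart. Put

$$
s=\sqrt{b^2+a^2/4},\qquad R=\frac{s^2}{2b}.
$$

Call $(a,b)$ *admissible* if $b>0$ and $0<a\le s$. The lattice then triangulates the plane into acute triangles with sides $(a,s,s)$ and circumradius $R$.

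Its Voronoi cell $\mathcal V(a,b)$ is a hexagon of area $ab$, inscribed in a circle of radius $R$. Two sides lie at distance $a/2$ from the center and four at distance $s/2$. The hexagon is regular exactly when $a=s$.

With cable along the rows, the cost per unit area is $(L_N+L_Da)/(ab)$. Define

$$
m(a,b)=\frac1{ab}\int_{\mathcal V(a,b)}\|x\|^\gamma dx,
$$

$$
e(\beta)=\min\Big\{m(a,b):\ 0<a\le\min(s,\tau),\ \frac{L_N+L_Da}{ab}\le\beta\Big\},\qquad e(0)=\infty. \tag{4}
$$

For $\beta>0$ the minimum exists, because a bound on $m$ bounds $b$ above, and the cost constraint then bounds $a$ below.

### B. Link Construction

**Algorithm 1: Row clustering.**

*Input:* A partition of $\Omega_n$ into $M^2$ equal square blocks $Q$, numbers $\beta_Q>0$ with average at most $B/n^2$, and $\varepsilon>0$.

1. For each block, choose an admissible $(a_Q,b_Q)$ with $a_Q<\tau$, cost per unit area below $\beta_Q$, and $m(a_Q,b_Q)\le e(\beta_Q)+\varepsilon$.
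2. Mark the points of $\Lambda(a_Q,b_Q)$ in $Q$. Link consecutive points in each row.
3. Mark and link $O(Mn)$ points along the block boundaries, at spacing at most $\tau/2$. Join one end of each row to this frame by a bounded number of links of length at most $\tau/2$.
4. Move each marked point to its nearest device, merge duplicates, and keep a spanning tree.
5. Assign each device to its nearest head.

Step 1 is always possible. Starting from a minimizer of (4), decrease $a$ slightly and increase $b$ just enough to make the cost inequality strict.

## IV. Performance Analysis and System Optimization

We first show that $J$ determines the learning error. We then prove the geometric inequality and use it to optimize $J$.

### A. Learning Convergence Analysis

**Assumption 1.** Each $f_i$ is $\mu$-strongly convex, with Lipschitz gradient and Lipschitz Hessian.

**Assumption 2.** Given the past, each $\xi_k^t$ has mean zero and uniformly bounded second moment.

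Let $x^*$ minimize $f$. Put $A=\nabla^2f(x^*)$, $\theta=2/\mu$ and $\eta_t=\theta/(t+t_0)$, with $t_0>0$.

**Theorem 1.** *Under Assumptions 1 and 2, for every design, every $H$ and every head $k$,*

$$
\sqrt{\frac{t}{\log t}}\,(x_k^t-x^*)\ \Rightarrow\ \mathcal N\big(0,\ c_0J\,\theta^2(2\theta A-I)^{-1}\big).
$$

The proof combines the usual linearization of stochastic approximation with truncation. See [12] for other limit theorems for SGD with infinite variance.

*Proof.* Constants may depend on the design but not on $t$.

*Consensus.* Give stacked models the norm $(\sum_kp_k\|x_k\|^2)^{1/2}$, and write $\bar x=\sum_kp_kx_k$. The gossip map is $I-\mathcal L$, where $\mathcal L$ is self-adjoint with quadratic form

$$
\sum_{kl\in\mathcal H}p_kp_l\|x_k-x_l\|^2\le\sum_kp_k\|x_k-\bar x\|^2 .
$$

Thus gossip is nonexpansive and preserves $\bar x$. It strictly contracts the disagreement $(x_k-\bar x)_k$ because $\mathcal H$ is connected.

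For $t$ beyond some $t_1$, an exact gradient step is $(1-\mu\eta_t)$-Lipschitz. The noise in (2) is bounded in $L^{3/2}$, since $\mathbb EZ^{-3/4}<\infty$. The $L^{3/2}$ distance $d_t$ from the stack to $(x^*,\dots,x^*)$ therefore satisfies $d_{t+1}\le(1-\mu\eta_t)d_t+C\eta_t$, so it is bounded. Each gradient step then moves the stack by $O(1/t)$ in $L^{3/2}$. Hence the disagreement is also $O(1/t)$ in $L^{3/2}$.

*Linearization.* Let $\epsilon_t$ be the $p$-weighted average of the noise in (2). Define $u_{t_1}=0$ and $u_{t+1}=(I-\eta_tA)u_t-\eta_t\epsilon_t$. Then

$$
u_t=-\sum_{t_1\le j<t}G_{j,t}\epsilon_j,\qquad G_{j,t}=\eta_j\prod_{j<i<t}(I-\eta_iA),\qquad\|G_{j,t}\|\le Cj/t^2 .
$$

Real martingale differences satisfy $\mathbb E|\sum X_j|^{3/2}\le2\sum\mathbb E|X_j|^{3/2}$ [13]. Applied to each coordinate, this gives $\mathbb E\|u_t\|^{3/2}=O(t^{-1/2})$. Assumption 1 gives

$$
\|\nabla f(x^*+u)-Au\|\le C\min(\|u\|,\|u\|^2)\le C\|u\|^{3/2}.
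$$

Together with the disagreement bound, this shows that $y_t=\mathbb E\|\bar x^t-x^*-u_t\|$ obeys $y_{t+1}\le(1-\mu\eta_t)y_t+Ct^{-3/2}$. So $y_t=O(t^{-1/2})$, and it suffices to find the limit of $u_t$.

*The limit.* The mini-batch part of $u_t$ has second moment $O(1/t)$ and is negligible. Given the fading, the channel part is Gaussian with covariance $\sum_jG_{j,t}^2\sum_kp_k^2c_k/Z_k^j$.

Fix an eigenvector of $A$ with eigenvalue $\chi$, and let $b_j$ be the corresponding eigenvalue of $tG_{j,t}^2$. Then $b_j\le C/t$. The sum $\Sigma_t=t^{-1}\sum_jb_j$ obeys $\Sigma_{t+1}=(1-\chi\eta_t)^2\Sigma_t+\eta_t^2$, whence $\sum_jb_j\to\theta^2/(2\theta\chi-1)$.

With probability tending to one, no $1/Z_k^j$ with $j<t$ exceeds $t\sqrt{\log t}$. Set larger values to zero. Each truncated variable has mean $(1+o(1))\log t$ and second moment at most $t\sqrt{\log t}$. The truncated sum $\sum_jb_j/Z_k^j$ thus has variance $O(\sqrt{\log t})$. Chebyshev's inequality gives

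$$
\frac1{\log t}\sum_j\frac{b_j}{Z_k^j}\to\frac{\theta^2}{2\theta\chi-1}\quad\text{in probability}.
$$

By (3), the rescaled conditional covariance converges in probability to the stated matrix. Taking characteristic functions completes the proof. ∎

Minimizing $J$ therefore minimizes the entire limiting covariance.

### B. A Moment Theorem under a Spanning-Tree Constraint

For a finite set $P$ in a region $\Omega$, and an admissible $(a,b)$, define the covered areas

$$
U(r)=|\{x\in\Omega:\operatorname{dist}(x,P)\le r\}|,\qquad F(r)=|\{x\in\mathcal V(a,b):\|x\|\le r\}|.
$$

**Theorem 2.** *Let $\Omega$ be a convex polygon with at most six sides. Let $P\subset\Omega$ have $K$ points and a minimum spanning tree (MST) of length $L$. For every admissible $(a,b)$ and every $r>0$,*

$$
U(r)\le KF(r)+\lambda\,(|\Omega|-Kab)+\kappa\,(L+s-Ka). \tag{5}
$$

*Here $\lambda\in[0,1]$ and $\kappa\ge0$ depend only on $(a,b,r)$, and $\kappa=0$ when $a=s$.*

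*In particular, suppose that $|\Omega|=Kab$, and that $L\le Ka-s$ or $a=s$. Then every nondecreasing $g:[0,\infty)\to\mathbb R$ satisfies*

$$
\int_\Omega g(\operatorname{dist}(x,P))\,dx\ \ge\ K\int_{\mathcal V(a,b)}g(\|x\|)\,dx. \tag{6}
$$

The case $a=s$ of (6) is Fejes Tóth's theorem. Taking $g$ to be a step function shows that discs centered at $P$ need radius at least $R$ to cover $\Omega$. Since $g$ is arbitrary, (6) also applies to outage probability and other losses that grow with distance.

Let $S(r,h)$ be the area cut from a disc of radius $r$ by a line at distance $h\ge0$ from its center:

$$
S(r,h)=2\int_h^\infty\sqrt{(r^2-y^2)_+}\,dy .
$$

This is convex and nonincreasing in $h$. For $r\le R$, the six sides of $\mathcal V(a,b)$ cut off segments with disjoint interiors, so

$$
F(r)=\pi r^2-2S(r,a/2)-4S(r,s/2),\qquad F(R)=ab. \tag{7}
$$

We need three standard facts. A *cell* is a Voronoi cell of $P$ intersected with $\Omega$.

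**Lemma 1.** *Suppose that $P$ lies in the interior of $\Omega$. Let $h_1,\dots,h_{K-1}$ be the half-lengths of the MST edges.*

1. *The cells have at most $6K$ sides in total.*
2. *MST edge $j$ gives each of its endpoints a cell side at distance $h_j$.*
3. *For every $r$, $\ U(r)\le K\pi r^2-2\sum_{j<K}S(r,h_j)$.*

*Proof.* (1) Let $\Omega$ have $c\le6$ corners. The cell boundaries form a connected plane graph with $K$ bounded faces. Every vertex other than a corner has degree at least three, so Euler's formula gives at most $3K-3+c$ edges. At least $c$ edges lie on $\partial\Omega$ and belong to only one cell. The number of sides is therefore at most $2(3K-3+c)-c\le6K$.

(2) Suppose a third point lay in the closed disc having an MST edge as diameter. Its distance to each endpoint would be less than the edge length, and an exchange would shorten the tree. So the midpoint of the edge is strictly closer to its endpoints than to any other point of $P$. Near the midpoint, the bisector is a common side of the two cells.

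(3) Root the tree and add the discs of radius $r$ one at a time, each after its parent. Each new disc overlaps its parent's disc in area $2S(r,h_j)$. This is Hunter's bound [11]. ∎

*Proof of Theorem 2.* Shrinking $P$ slightly toward an interior point and passing to the limit, we may assume that $P$ is interior. Put $h_K=s/2$, so that $\sum_{j=1}^K2h_j=L+s$.

If $r\ge R$, take $\lambda=1$ and $\kappa=0$. Then (5) says $U(r)\le|\Omega|$.

If $r\le s/2$, then $S(r,h_K)=0$, so the sum in Lemma 1(3) may include $j=K$. Bound $S(r,\cdot)$ below by its tangent at $a/2$. This gives (5) with $\lambda=0$ and $\kappa=2\sqrt{(r^2-a^2/4)_+}$.

It remains to treat $s/2<r<R$.

*Step 1: Three radii.* Put $\Delta=R^2-s^2/4=(as/4b)^2\le s^2/12$. Define $\lambda\in(0,1)$ and $q>0$ by

$$
r^2=s^2/4+\lambda^2\Delta,\qquad q^2=s^2/4-\lambda\Delta .
$$

Then $q<s/2$, and direct substitution gives

$$
r^2=\lambda R^2+(1-\lambda)q^2, \tag{8}
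$$

$$
(r^2-h^2)-\lambda^2(R^2-h^2)=(1-\lambda^2)(s^2/4-h^2). \tag{9}
$$

For $y\ge0$, let

$$
T(y)=\min(y,r)^2-\lambda\min(y,R)^2-(1-\lambda)\min(y,q)^2 .
$$

By (8), $T$ equals $(1-\lambda)(y^2-q^2)$ on $[q,r]$, equals $\lambda(R^2-y^2)$ on $[r,R]$, and vanishes elsewhere. In particular, $T\ge0$.

*Step 2: A bound for each side.* Consider a cell side at distance $h$ from its head. Measured from the perpendicular, it subtends an interval of angles $I\subset(-\pi/2,\pi/2)$. Polar integration in every cell gives

$$
U(r)-\lambda U(R)-(1-\lambda)U(q)=\sum_{\text{sides}}\frac12\int_IT\Big(\frac h{\cos\varphi}\Big)d\varphi\ \le\ \sum_{\text{sides}}\Phi(h), \tag{10}
$$

where $\Phi(h)=\frac12\int_{-\pi/2}^{\pi/2}T(h/\cos\varphi)\,d\varphi\ge0$. For any radius $y$,

$$
\frac12\int_{-\pi/2}^{\pi/2}\min(h/\cos\varphi,\,y)^2d\varphi=\frac{\pi y^2}2-S(y,h).
$$

Using (8), we obtain

$$
\Phi(h)=\Psi(h)+(1-\lambda)S(q,h),\qquad\text{where }\ \Psi(h)=\lambda S(R,h)-S(r,h). \tag{11}
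$$

*Step 3: Two scalar inequalities.* We have

$$
\tfrac12\Psi'(h)=\sqrt{(r^2-h^2)_+}-\lambda\sqrt{(R^2-h^2)_+}.
$$

By (9), $\Psi$ strictly increases on $[0,s/2]$ and strictly decreases on $[s/2,R]$. It vanishes beyond $R$. For $0<h\le s/2$,

$$
\tfrac12\Psi''(h)=-h\Big(\frac1{\sqrt{r^2-h^2}}-\frac\lambda{\sqrt{R^2-h^2}}\Big)<0 .
$$

Set $\kappa=\Psi'(a/2)\ge0$, which is zero exactly when $a=s$. Concavity up to $s/2$ and monotonicity afterwards give

$$
\Psi(h)\le\Psi(a/2)+\kappa\,(h-a/2)\qquad(h\ge0). \tag{12}
$$

For $h\le q$, identity (8) and concavity of the square root give

$$
\tfrac12\Phi'(h)=\sqrt{r^2-h^2}-\lambda\sqrt{R^2-h^2}-(1-\lambda)\sqrt{q^2-h^2}\ge0 .
$$

For $h\ge q$, we have $\Phi=\Psi$. Therefore

$$
\Phi(h)\le\Phi(s/2)=\Psi(s/2)\qquad(h\ge0). \tag{13}
$$

*Step 4: Summation.* By Lemma 1, there are $2(K-1)$ sides coming from the tree and at most $4K+2$ others. Apply (13) to the others. Since $h_K=s/2$,

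$$
\sum_{\text{sides}}\Phi(h)\le2\sum_{j=1}^K\Phi(h_j)+4K\Psi(s/2). \tag{14}
$$

In (10), use $U(R)\le|\Omega|$ and bound $U(q)$ by Lemma 1(3), noting that $S(q,h_K)=0$. The terms $S(q,h_j)$ cancel against those in (11), leaving

$$
U(r)\le\lambda|\Omega|+(1-\lambda)K\pi q^2+2\sum_{j=1}^K\Psi(h_j)+4K\Psi(s/2).
$$

By (12), $2\sum_j\Psi(h_j)\le2K\Psi(a/2)+\kappa(L+s-Ka)$. Finally, (7) and (8) give

$$
(1-\lambda)\pi q^2+2\Psi(a/2)+4\Psi(s/2)=F(r)-\lambda ab .
$$

This proves (5).

Under the hypotheses of (6), we obtain $U(r)/|\Omega|\le F(r)/(ab)$ for all $r$. Thus the distance to $P$ from a uniform point of $\Omega$ stochastically dominates the norm of a uniform point of $\mathcal V(a,b)$. This gives (6). ∎

### C. Budget-Constrained Clustering Optimization

We now let the network grow while the prices and the reach stay fixed.

**Assumption 3.** The budget is $B=\beta n^2$ with $\beta>0$. There is a continuous positive probability density $\rho$ on $[0,1]^2$ with the following property. The masses $\nu_i$ at the points $z_i$ can be transported onto the density $n^{-2}\rho(x/n)$ without moving any mass farther than $\delta_n$, where $\delta_n\to0$.

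This describes a network with many clusters and many devices per cluster.

**Theorem 3.** *Let $J_n^*$ be the minimum of $J$ over all feasible designs. Under Assumption 3,*

$$
\lim_{n\to\infty}J_n^*=E(\beta):=\inf\Big\{\int_{[0,1]^2}\rho(x)\,e(\psi(x))\,dx:\ \psi\ge0,\ \int_{[0,1]^2}\psi\le\beta\Big\}. \tag{15}
$$

*For every $\varepsilon'>0$, Algorithm 1 with suitable inputs is feasible and has $J\le E(\beta)+\varepsilon'$ for all large $n$. The function $e$ is convex, so $E(\beta)=e(\beta)$ when $\rho\equiv1$.*

We begin with a single block.

**Lemma 2.** *Let $P_n$ be finite nonempty subsets of squares $Q_n$, with $|Q_n|\to\infty$. Suppose that the number of points and the MST length, per unit area, converge to $k$ and $l$, where $l\le\tau k$. Then*

$$
\liminf_n\frac1{|Q_n|}\int_{Q_n}\operatorname{dist}(x,P_n)^\gamma dx\ge e(L_Nk+L_Dl).
$$

*The left side is infinite if $kl=0$.*

*Proof.* The average equals $\int_0^\infty\gamma r^{\gamma-1}(1-U_n(r)/|Q_n|)\,dr$. Adding discs along the tree gives $U(r)\le\min(K\pi r^2,\ \pi r^2+2rL)$. If $kl=0$, the covered fraction tends to zero for every $r$, and Fatou's lemma gives an infinite limit.

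Otherwise choose

$$
a=\min\Big\{\frac lk,\ \Big(\frac2{\sqrt3\,k}\Big)^{1/2}\Big\},\qquad b=\frac1{ka}. \tag{16}
$$

This pair is admissible, has $a\le\tau$, and costs at most $L_Nk+L_Dl$ per unit area. Either $a=l/k$ or $a=s$. In both cases (5) gives $\limsup_nU_n(r)/|Q_n|\le F(r)/(ab)$. By Fatou's lemma, the lower limit is at least $m(a,b)\ge e(L_Nk+L_Dl)$. ∎

*Proof of Theorem 3.* Define

$$
\tilde J(P)=n^{-2}\int_{\Omega_n}\rho(x/n)\operatorname{dist}(x,P)^\gamma dx .
$$

With nearest-head assignment, Minkowski's inequality gives $|J^{1/\gamma}-\tilde J^{1/\gamma}|\le\delta_n$. We may therefore work with $\tilde J$.

*Lower bound.* Take any sequence of feasible designs, and pass to a subsequence realizing the lower limit of $\tilde J$. Note that $K=O(n^2)$. Fix $M$ and assign each head to one block containing it. Root a spanning tree of $\mathcal H$, and let each other head own the link to its parent. If block $Q$ has $K_Q$ heads, owning total length $L_Q$, then $L_Q\le\tau K_Q$.

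Form $P_Q$ by adding to these heads $O(n^{3/2})$ points around $\partial Q$, at spacing at most $n^{-1/2}$. Connect the added points in a ring, and keep the links between heads of $Q$.

If a head's parent belongs to another block, its link meets $\partial Q$. Replace that link by one to the ring, which is longer by at most $n^{-1/2}$. If the root belongs to $Q$, connect it to the ring as well. Hence $P_Q$ has $K_Q+o(n^2)$ points and MST length at most $L_Q+o(n^2)$.

A segment from $x\in Q$ to a head of another block also meets $\partial Q$. Consequently,

$$
\operatorname{dist}(x,P)\ge\operatorname{dist}(x,P_Q)-n^{-1/2}\qquad(x\in Q).
$$

Pass to a further subsequence on which the point and length densities of each $P_Q$ converge, to $k_Q$ and $l_Q\le\tau k_Q$. By (1), the numbers $\beta_Q=L_Nk_Q+L_Dl_Q$ have average at most $\beta$. Lemma 2 gives

$$
\liminf_n\tilde J\ge M^{-2}\sum_Q\Big(\min_{Q/n}\rho\Big)e(\beta_Q)\ge(1-\varepsilon_M)E(\beta).
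$$

Here $\varepsilon_M\to0$ as $M\to\infty$, because $\rho$ is positive and uniformly continuous.

*Construction.* Fix the inputs of Algorithm 1. There are $O(n)$ rows, so Step 3 costs $O(n)$. Every point of $\Omega_n$ is within $\delta_n$ of a device, so Step 4 lengthens each link by at most $2\delta_n$. The total extra cost is $o(n^2)$. The strict inequalities in Step 1 therefore ensure feasibility for large $n$.

Before Step 4, all but $O(n)$ of the area of each block is tiled by complete lattice cells. The remaining points are within bounded distance of the frame. Step 4 changes distances by at most $\delta_n$. Thus

$$
\limsup_n\tilde J\le M^{-2}\sum_Q\Big(\max_{Q/n}\rho\Big)\big(e(\beta_Q)+\varepsilon\big). \tag{17}
$$

*Convexity and conclusion.* Apply Steps 1–3 with $\rho\equiv1$ and $M=2$, using $\beta_1$ in two blocks and $\beta_2$ in the other two. Comparing (17) with Lemma 2 and letting $\varepsilon\to0$ gives

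$$
e\Big(\frac{\beta_1+\beta_2}2\Big)\le\frac{e(\beta_1)+e(\beta_2)}2 .
$$

Since $e$ is monotone, it is convex. Now take a nearly optimal $\psi$ in (15), and let $\beta_Q$ be its average on $Q/n$. By Jensen's inequality, the right side of (17) is at most $E(\beta)+\varepsilon'/2$ for large $M$ and small $\varepsilon$. ∎

By Theorem 1, Algorithm 1 thus attains the best limiting covariance among all feasible designs, up to a factor arbitrarily close to one. The spatial allocation has a water-filling form. If $\psi(x)$ minimizes $\rho(x)e(y)+\pi_0y$ over $y$ for a common price $\pi_0>0$, and $\int\psi=\beta$, then $\psi$ is optimal.

### D. Structure of Near-Optimal Designs

Join two heads when their cells share a side. This *neighbor graph* is a plane subgraph of a Delaunay triangulation, so it has at most $2K$ faces.

**Theorem 4.** *Let $L_D>0$.*

1. *Every minimizer of (4) has $a<s$.*
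2. *Under Assumption 3 with $\rho\equiv1$, consider any sequence of feasible designs with $J\to e(\beta)$. There are a subsequence and a minimizer $(a,b)$ of (4) with the following property. For every $\varepsilon>0$, the neighbor graph has $(2-o(1))K$ triangular faces whose sides are within $\varepsilon$ of $(a,s,s)$, the first side being an MST edge.*

*Proof.* (1) The function $m$ is smooth near a pair with $a=s$, on both sides of the line $a=s$. Along a curve of constant $ab$, it is minimized at that pair, by (6) with $K=1$. Decreasing $a$ by a small $y$ along this curve therefore increases $m$ by $O(y^2)$. It lowers the cost by $\Theta(y)$. This saving pays for scaling the lattice by $1-\Theta(y)$, which lowers $m$ by $\Theta(y)$. So the original pair is not optimal.

(2) Pass to a subsequence on which the point and MST length densities converge, and choose $(a,b)$ by (16). The proof of Lemma 2 shows that $(a,b)$ minimizes (4). Hence $a<s$ and $L/K\to a$.

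By Helly's selection theorem, we may assume that $U_n(r)/n^2$ converges for every $r$. The limit is at most $F(r)/(ab)$. Since $\tilde J\to m(a,b)$, Fatou's lemma forces equality for almost every $r$. Fix such an $r\in(s/2,R)$.

Then (5) has slack $o(K)$, and so the nonnegative slacks in (10), (12) and (14) sum to $o(K)$. For any fixed small $\delta>0$, this has three consequences.

- All but $o(K)$ tree sides have $|h-a/2|<\delta$. Indeed, the slack in (12) vanishes only at $a/2$ and tends to infinity with $h$.
- There are $4K-o(K)$ other sides, since $\Phi(s/2)>0$. All but $o(K)$ of them have $|h-s/2|<\delta$, since $\Phi$ is unimodal with a strict maximum at $s/2$.
- For all but $o(K)$ sides, $I$ contains every angle with $|\varphi|\le\arccos(h/R)-\delta$. This follows from (10), since $T>0$ on $(q,R)$.

Call a side *good* if it is none of these exceptions. Good sides have length bounded below, so only $O(n)=o(K)$ of them lie on $\partial\Omega_n$. The neighbor graph is connected and thus has $3K-o(K)$ edges. By Euler's formula, all but $o(K)$ edge–face incidences belong to bounded triangular faces whose three edges correspond to good sides.

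Consider an edge of such a triangle, and the corresponding cell side. One endpoint of that side lies in the same half-plane as the third vertex. It is the center of a circle through the two heads that has no head inside. The angle at the third vertex is therefore at most $\arcsin(h/R)+\delta$. Moreover,

$$
\arcsin\frac a{2R}+2\arcsin\frac s{2R}=\pi .
$$

Since $a<s$, a triangle with two or more tree edges would have angle sum below $\pi$ when $\delta$ is small. So each of these triangles has at most one tree edge. The tree has $2K-2$ edge–face incidences, and hence $2K-o(K)$ of the triangles have exactly one. Taking $\delta\le\varepsilon/2$ finishes the proof. ∎

The conclusion is local because rows can bend at no cost. Reflecting half of the lattice in a line of slanted edges gives a chevron pattern made of the same triangles.

## V. Numerical Results

We evaluate the limit (4) directly, with no simulation. For $\gamma=4$, integration over the six sectors of the hexagon gives

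$$
m(a,b)=\frac{b^4}{720}\big(9+40y+114y^2-48y^3-3y^4\big),\qquad y=\Big(\frac a{2b}\Big)^2 .
$$

We take uniform density, with $L_D=1$, $\tau=120$ and $\beta=530/200^2$ as in [2]. The first row of the table also uses the head price of [2]. The baseline is the regular hexagonal layout wired by an MST at the same cost. We waive the reach limit for the baseline, which would violate it in the first row. Values are rounded.

| $L_N$ | Row layout $(a,b)$ | Error of rows | Error of regular hexagons | Ratio |
|---|---|---|---|---|
| $50$ | $(86,\ 119)$ | $4.51\times10^6$ | $5.87\times10^6$ | $1.30$ |
| $5$ | $(37,\ 86)$ | $8.31\times10^5$ | $1.85\times10^6$ | $2.22$ |
| $\to0$ | $(\to0,\ 75)$ | $4.06\times10^5$ | $1.50\times10^6$ | $896/243\approx3.69$ |

By Theorem 1, the last column is also the ratio of the limiting learning covariances. Placing the heads first and wiring them afterwards thus loses a constant factor that does not vanish as the network grows.

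## VI. Conclusions

We determined the best use of a joint budget for heads and cable in large dense clustered DFL networks. The answer rests on an extension of Fejes Tóth's theorem to a spanning-tree constraint, under which staggered rows are optimal for every nondecreasing loss of distance. It reduces a combinatorial design problem to a two-parameter minimization and a spatial allocation of the budget, and it fixes the local geometry of all near-optimal designs under uniform density.

The learning result concerns the channel-inversion protocol with strongly convex losses, and it takes the number of iterations to infinity before the network size. The geometric results assume distance-based path loss and cables that meet only at heads. Shadowing, cost-free cable junctions and the effect of the backhaul on the transient remain open.
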